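# Almost Right: How Many Examples Guarantee Generalization in Edit Distance for Concatenation Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

SynGuar guarantees generalization in programming by example by counting consistent programs. Its guarantee treats an output with one wrong character as entirely wrong. We determine how far the sample size can fall when outputs may be off by $\tau$ edits.

We study programs that concatenate at most $k$ atoms, chosen from polynomially many, where each atom yields one character or none. Longer pieces can be split into such atoms. For fixed small error and failure probabilities and $1\le\tau\le k/1000$, the worst-case number of examples is $\min\{k,(k/\tau)^2\}\cdot k^{o(1)}$. In particular, tolerating $\sqrt k$ edits saves at most logarithmic factors over counting. When $\tau$ is a small constant fraction of $k$, the answer is
$$\exp\big(\Theta(\sqrt{\ln k\,\ln\ln k})\big).$$
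The upper bounds hold for every consistent program. The lower bounds hold for every synthesizer, including those that choose their sample size dynamically, even when the target only copies fields from a record.

## 1 Introduction

A programming-by-example (PBE) synthesizer builds a program from input-output examples. Wang, Baluta, Kolluri and Saxena [1] asked how many random examples make the result trustworthy. Their framework, SynGuar, counts the programs consistent with the examples seen so far and converts the count into a sample size. For string programs in the style of FlashFill [2], the logarithm of this count can grow linearly with program length, and so can the sample size.

Their notion of error is all-or-nothing. It does not distinguish a long output with one bad character from an output that is wrong throughout. One might therefore hope that a few examples already force almost-right outputs, and that the remaining examples only remove the last small defects. This suggests two questions.

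**RQ1.** How many edits must a user tolerate before the counting bound can be substantially improved?

**RQ2.** If a small constant fraction of the output may be wrong, do polylogarithmically many examples suffice?

We answer both for concatenations of at most $k$ atoms, each yielding at most one character, drawn from polynomially many atoms. The error and failure probabilities are fixed small constants.

For RQ1, the threshold is $k^{1/2+o(1)}$ edits. Up to $\sqrt k$ edits, no synthesizer improves on counting by more than logarithmic factors in the worst case. Beyond that, the sample size falls quadratically with the tolerance, up to a factor $k^{o(1)}$.

For RQ2, the answer is no. The sample size is $\exp(\Theta(\sqrt{\ln k\ln\ln k}))$, which is below every power of $k$ and above every power of $\ln k$. Our main technical contribution is the construction behind this lower bound. It stores many independent bits in a program so that each bit controls a constant fraction of the output on its own input.

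These results are asymptotic. We do not claim smaller sample sizes on the short benchmark programs of [1].

## 2 Overview

If every piece of a program has a fixed length, we know which piece is responsible for each output position, and the pieces can be checked separately. With variable lengths this alignment is unknown, which lets a program hide information.

For example, let a program store an integer $f\in\{0,\dots,14\}$ and print a long progression:

| Input | Output |
|---|---|
| first | $f,\ f+3,\ f+6,\ \dots$ |
| second | $f,\ f+5,\ f+10,\ \dots$ |

Up to a short shift, the first output depends only on $f \bmod 3$ and the second only on $f\bmod 5$. The two residues can be set independently, and changing one replaces every number in the corresponding output. Section 4.3 applies this idea recursively.

**Problem Setup.** Let $X$ be a countable set of inputs and $\Sigma$ an alphabet. An *atom* maps each input to a string of length zero or one. For a set $\mathcal A$ of $A$ atoms, $H(\mathcal A,k)$ is the set of programs
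$$x\mapsto\alpha_1(x)\cdots\alpha_j(x),\qquad j\le k,\quad \alpha_i\in\mathcal A .$$

A piece whose length is at most $w$ on $X$ splits into $w$ atoms, the $i$-th of which returns the $i$-th character if there is one. Thus $k$ bounds the sum of the maximum lengths of a program's pieces. This sum can exceed the typical output length. With a fixed list of regular expressions and inputs of polynomial length, the language StrPROSE of [1] gives polynomially many atoms. We read an undefined piece as the empty string.

Our lower bounds use the class $\mathrm{Rec}_k$. Its inputs are records with $k^2$ fields, each of them empty, `0` or `1`, and its programs concatenate at most $k$ fields. In StrPROSE, such a field is the possibly empty `SubStr` between two consecutive delimiters.

Examples $(x,t(x))$ are drawn i.i.d., with $x$ from an unknown distribution $D$ and $t$ an unknown target. Write $\mathrm{ed}$ for edit distance with unit-cost insertions, deletions and substitutions, and define
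$$\mathrm{error}_\tau(f)=\Pr_{x\sim D}\big[\mathrm{ed}(f(x),t(x))>\tau\big].$$
The error in [1] is $\mathrm{error}_0$.

**Definition 2.1.** An *$(\epsilon,\delta,\tau)$-synthesizer* for $H$ is an algorithm that, for every $D$ and every $t\in H$, returns with probability at least $1-\delta$ a function $f$ with $\mathrm{error}_\tau(f)\le\epsilon$. It may be randomized, may decide adaptively when to stop, and may return a function outside $H$. Its *cost* is the supremum over $D$ and $t$ of its expected number of examples.

Let $m^*(k,\tau)$ be the infimum of the costs for $\mathrm{Rec}_k$. Throughout, $k\ge16$ and
$$\Lambda=\exp\sqrt{\ln k\,\ln\ln k}.$$

**Theorem 2.2.** Fix $0<\epsilon\le1/16$ and $0<\delta\le1/10$, and let $k\to\infty$.

1. For $0\le\tau\le\sqrt k$, we have $\Omega(k/\ln k)\le m^*(k,\tau)\le O(k\ln k)$.
2. Uniformly for $1\le\tau\le k/1000$, we have $m^*(k,\tau)=\min\{k,(k/\tau)^2\}\cdot k^{o(1)}$.
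3. For fixed $0<\gamma\le1/1000$, we have $m^*(k,\gamma k)=\Lambda^{\Theta(1)}$.

The upper bounds hold for every $H(\mathcal A,k)$ with $A\le k^{O(1)}$, and any consistent program attains them.

## 3 Guaranteeing Almost-Right Outputs

**A Starting Point.** Blumer et al. [3] showed that after $\frac1\epsilon\ln(|H|/\delta)$ examples, with probability at least $1-\delta$, every consistent program in a finite class $H$ has $\mathrm{error}_0\le\epsilon$. Since $|H(\mathcal A,k)|\le(A+1)^k$, it suffices to take
$$m\ \ge\ \frac1\epsilon\Big(k\ln(A+1)+\ln\frac1\delta\Big).\tag{1}$$

### 3.1 Key Observations & Challenges

Suppose a randomized test can tell a correct output from a far one after evaluating only $Q$ of the program's atoms, at places chosen in advance. Then we need to count only the $(A+1)^Q$ ways of filling those places. The challenge is that the test must work without knowing where in the output an atom's character lands.

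Represent a run of a program by a word $u\in(\Sigma\cup\{\square\})^k$, with a blank $\square$ for each empty or unused slot. Deleting the blanks gives the output $\bar u$. The test knows a string $y$ in full. It should accept if $\bar u=y$ and reject if $\mathrm{ed}(\bar u,y)>\tau$.

The test is used only in the analysis. Its recursive sampling follows Andoni, Krauthgamer and Onak [4], and it divides its effort among tolerances by Levin's method [5].

### 3.2 The Checking Algorithm

Let $b$ be the power of two in $[\Lambda,2\Lambda)$, and put
$$h=\lceil\log_bk\rceil,\qquad L=1+\log_2b,\qquad \lambda=\big\lceil\ln\big(3k(2b+(k+1)^2)\big)\big\rceil .$$
Pad $u$ with blanks to length $b^h\le bk$. For an interval $I$ of slots, let $\bar u_I$ be its contents without blanks.

A *call* is given an interval $I$ of length $n=b^g$ and a tolerance $\theta>0$. It makes its random choices once. After that, it can judge any candidate string $z$.

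> **Algorithm 1: Check$(I,\theta)$**
>
> 1. If $\theta\ge n$, read nothing. Accept $z$ iff $|z|\le n$.
> 2. Otherwise, if $n=1$, read the slot. Accept $z$ iff $z=\bar u_I$.
> 3. Otherwise, split $I$ into equal consecutive parts $I_1,\dots,I_b$ and put $\Delta=\theta/(8b)$.
>    - **Estimate.** Read $\lceil\lambda(n/\Delta)^2\rceil$ independent uniform slots of $I$. Let $\hat s_i$ be $n$ times the fraction of them that are nonblank and lie in $I_1\cup\dots\cup I_i$.
>    - **Recurse.** For $j=0,\dots,L-1$, choose $\lambda b/2^j$ independent uniform indices $i\in[b]$. For each, call Check$(I_i,\theta_j)$, where $\theta_j=\theta/(2^{j+1}L)$.
>    - **Decide.** Accept $z$ iff it has a factorization $z_1\cdots z_b$ such that $|z_1\cdots z_i|$ is within $\Delta$ of $\hat s_i$ for all $i$, and every call made on a part $I_i$ accepts $z_i$.

The test rejects if $|y|>k$. Otherwise it applies Check$([b^h],\tau)$ to $y$. The slots it reads do not depend on $u$ or $y$, and the number of reads is deterministic. If that number exceeds $k$, the test instead reads all of $u$ and decides exactly.

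### 3.3 Analysis of the Algorithm

For $0<\tau\le k$ we prove three properties.

- **(P1: Few reads)** The test reads few slots.
- **(P2: Correctness)** It separates correct outputs from far ones.
- **(P3: Generalization)** Every consistent program is almost right after correspondingly few examples.

**Theorem 3.1 (P1).** The test makes at most $\Lambda^{O(1)}(k/\tau)^2$ reads.

*Proof.* Put $C_g=16b^2(16\lambda L^2)^g$. We show by induction that a call with $n=b^g$, together with its descendants, makes at most $C_g(n/\theta)^2$ reads. Cases 1 and 2 are immediate.

In case 3 we have $n>\theta$, so estimation makes at most $128\lambda b^2(n/\theta)^2$ reads. The recursive calls make at most
$$\sum_{j=0}^{L-1}\frac{\lambda b}{2^j}\,C_{g-1}\Big(\frac{2^{j+1}Ln}{b\theta}\Big)^2\le8\lambda L^2C_{g-1}\Big(\frac n\theta\Big)^2 .$$
Each of these two quantities is at most $\frac12C_g(n/\theta)^2$, which completes the induction.

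The total is therefore at most $16b^4(16\lambda L^2)^h(k/\tau)^2$. The theorem follows because $16\lambda L^2=(\ln k)^{O(1)}$ and $h\le1+\sqrt{\ln k/\ln\ln k}$. ∎

**Theorem 3.2 (P2).** For every $u$ and $y$, with probability at least $2/3$, the test accepts if $\bar u=y$ and rejects if $\mathrm{ed}(\bar u,y)>\tau$.

*Proof.* We may assume that $|y|\le k$ and that Algorithm 1 is used. Then at most $k$ calls are in case 3. Say that a call is *correct* if, for every substring $z$ of $y$, it accepts when $z=\bar u_I$ and rejects when $\mathrm{ed}(\bar u_I,z)>\theta$. Calls in cases 1 and 2 are correct.

Consider a call in case 3, and let $s_i=|\bar u_{I_1}\cdots\bar u_{I_i}|$. By Hoeffding's inequality, except with probability at most $2be^{-\lambda}$,
$$|\hat s_i-s_i|\le\Delta\quad\text{for all }i.\tag{2}$$

Fix a substring $z$ of $y$ with $\mathrm{ed}(\bar u_I,z)>\theta$. Cut it at the positions $\min(s_i,|z|)$, $i<b$, to obtain $z=z_1^*\cdots z_b^*$. Put
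$$e_i=\mathrm{ed}(\bar u_{I_i},z_i^*)-4\Delta .$$
Edit distance is subadditive under concatenation, so $\sum_ie_i>\theta/2$.

For some $j$, at least $2^j$ indices satisfy $e_i>\theta_j$. Otherwise, sorting the $e_i$ in decreasing order and grouping ranks $2^j,\dots,2^{j+1}-1$ would give $\sum_ie_i\le\sum_j2^j\theta_j=\theta/2$. These indices do not depend on the call's random choices, so the sample for this $j$ misses all of them with probability at most $e^{-\lambda}$.

There are at most $(k+1)^2$ substrings $z$. By the choice of $\lambda$, with probability at least $2/3$, every call in case 3 satisfies (2) and has no such miss for any $z$. On this event, all calls are correct by induction on $g$:

- If $z=\bar u_I$, the factorization $z_i=\bar u_{I_i}$ is accepted.
- Suppose $\mathrm{ed}(\bar u_I,z)>\theta$. In any factorization allowed by the estimates, each cut is within $2\Delta$ of the corresponding cut of $z_1^*\cdots z_b^*$. Hence $\mathrm{ed}(z_i,z_i^*)\le4\Delta$, and $\mathrm{ed}(\bar u_{I_i},z_i)\ge e_i$. Some call Check$(I_i,\theta_j)$ with $e_i>\theta_j$ was made, and it rejects $z_i$. ∎

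**Theorem 3.3 (P3).** There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $0<\tau\le k$, and let $D$ and $t:X\to\Sigma^*$ be arbitrary. If
$$m\ \ge\ \frac{16}{\epsilon}\Big(\Lambda^{C}\Big(\frac k\tau\Big)^2\ln(A+1)\ln\frac2\epsilon+\ln\frac2\delta\Big),$$
then with probability at least $1-\delta$, every $f\in H(\mathcal A,k)$ consistent with $m$ examples has $\mathrm{error}_\tau(f)\le\epsilon$.

*Proof.* Repeat the test $O(\ln(2/\epsilon))$ times and take the majority, so that it errs with probability at most $\epsilon/32$. Let $Q$ be the total number of reads and $r$ the random seed.

Let $R_{r,f}$ be the set of inputs $x$ on which this test rejects the run of $f$ against $y=t(x)$. For fixed $r$, this set depends on only $Q$ slots of $f$. So there are at most $(A+1)^Q$ such sets.

Call a set *underrepresented* if it has probability greater than $\epsilon/2$ but contains at most $\epsilon m/4$ examples. By the Chernoff bound, for each fixed $r$, some $R_{r,f}$ is underrepresented with probability at most $(A+1)^Qe^{-\epsilon m/16}$.

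Now fix a sample that admits a consistent $f$ with $\mathrm{error}_\tau(f)>\epsilon$, fix such an $f$, and draw $r$. Markov's inequality gives two facts.

- With probability at least $7/8$, at most $\epsilon m/4$ examples lie in $R_{r,f}$.
- With probability at least $15/16$, the set $R_{r,f}$ contains at least half the mass of $\{x:\mathrm{ed}(f(x),t(x))>\tau\}$.

So $R_{r,f}$ is underrepresented with probability at least $1/2$. Exchanging the order of averaging, such samples have probability at most $2(A+1)^Qe^{-\epsilon m/16}$. By Theorem 3.1, this is at most $\delta$ when $C$ is large enough. ∎

**Retrofitting.** Theorem 3.3 requires no change to how a synthesizer searches or ranks programs in $H(\mathcal A,k)$. As in [1], the target need not belong to the class. One can stop at the earlier of SynGuar's stopping time and this sample size, giving each failure probability $\delta/2$.

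## 4 Limits for Every Synthesizer

### 4.1 From Shattering to Sample Size

Say that $H$ *$\tau$-shatters* a set of $M$ inputs if two conditions hold.

- Each input $x$ in the set has strings $y_{x,0}$ and $y_{x,1}$ with $\mathrm{ed}(y_{x,0},y_{x,1})>2\tau$.
- For every assignment $\sigma$ of bits to these inputs, some $t_\sigma\in H$ outputs exactly $y_{x,\sigma(x)}$ on each of them.

The next lemma is the classical argument of Ehrenfeucht et al. [6], adapted to our setting.

**Lemma 4.1.** If $H$ $\tau$-shatters $M\ge2$ inputs, $\epsilon\le1/16$ and $\delta\le1/10$, then every $(\epsilon,\delta,\tau)$-synthesizer for $H$ has cost at least $(M-1)/(320\epsilon)$.

*Proof.* Give $M-1$ *light* inputs probability $16\epsilon/(M-1)$ each, and give the remaining mass to the last input. Choose $\sigma$ uniformly. Cut the synthesizer off, with an arbitrary output, if it requests more than $\lfloor(M-1)/(32\epsilon)\rfloor$ examples.

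Each light input is unseen with probability at least $1/2$. In that case, the output on it is more than $\tau$ edits from the target's with probability at least $1/2$. So the fraction of light inputs with such an error has mean at least $1/4$, and it exceeds $1/16$ with probability at least $1/5$. When it does, $\mathrm{error}_\tau>\epsilon$.

The cutoff must therefore occur with probability at least $1/5-\delta\ge1/10$. The same holds for some fixed $\sigma$. ∎

Any family of at most $k^2$ binary atoms on a finite input set can be realized in $\mathrm{Rec}_k$: represent each input by the record of its atom values. We may therefore design the atoms freely, provided that the family does not depend on $\sigma$.

### 4.2 Small Tolerances

**Theorem 4.2.** For $1\le\tau\le k/1000$, the class $\mathrm{Rec}_k$ $\tau$-shatters $M\ge2$ inputs, where $M=\Omega(\min\{k/\ln k,\ (k/\tau)^2\})$.

*Proof.* Let $M$ be the largest power of two not exceeding $\min\{k/(10\log_2k),\ (k/(15\tau))^2\}$. Put $T=\lfloor2\tau\rfloor+1\le3\tau$.

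For $B=M,M/2,\dots,1$, let $G_B$ be the $M\times M$ block-diagonal matrix whose blocks are Sylvester–Hadamard matrices of order $B$. It is symmetric, has entries in $\{0,\pm1\}$, and satisfies $G_B^2=BI$.

Given $\sigma\in\{0,1\}^M$, start with $r=T\sigma$. For $B=M,M/2,\dots,1$ in turn, let $c_B$ be $G_Br/B$ with its entries rounded toward zero, and replace $r$ by $r-G_Bc_B$. At each step,
$$\|c_B\|_1\le\sqrt{M/B}\,\|r_{\rm old}\|_2,\qquad \|r_{\rm new}\|_2\le\sqrt{BM}.$$
Thus $\|c_M\|_1\le T\sqrt M$, and every later $c_B$ has $\|c_B\|_1\le2M$. The last step leaves $r=0$, because $r$ is integral and $G_1=I$.

Hence $T\sigma$ is a sum of at most $T\sqrt M+2M\log_2M\le2k/5$ signed columns of these matrices. Add zero vectors to obtain exactly $K=\lfloor k/2\rfloor$ summands.

For each possible summand $v$, define two atoms on the inputs $x\in[M]$. The first prints `1` when $v_x=1$, and the second prints `1` when $v_x\ge0$. Otherwise they print nothing. Together they print $1+v_x$ ones. There are at most $4M(1+\log_2M)+2\le k^2$ atoms in all.

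Concatenating the $K$ pairs prints $K+T\sigma_x$ ones on input $x$. The two possible outputs are at distance $T>2\tau$. ∎

### 4.3 A Constant Fraction of Edits

When $\tau$ is proportional to $k$, Theorem 4.2 gives only a constant. The truth is much larger.

**Theorem 4.3.** For all sufficiently large $k$ and all $\tau\le k/1000$, the class $\mathrm{Rec}_k$ $\tau$-shatters at least $\Lambda^{1/4}$ inputs.

The proof has four steps. We define the desired outputs over a large alphabet and show that they are far apart. We then produce almost all of their letters with few atoms, and insert the missing letters. Finally we encode the alphabet in binary.

**Parameters.** Let $h$ be the largest integer with $h^{7h^2}\le k$. (The symbols of Section 3 are now reused.) Put
$$M=h^h,\quad d=h^3,\quad P=h^5,\quad N=P^h,\quad n=hNM,\quad \eta=\frac1{50h},\quad \ell_g=(nd)^g .$$
For large $h$ there are at least $h^4$ primes up to $P$. Choose distinct primes $p_{l,j}\le P$ for $l\in[d]$ and $j\in[h]$. Also for large $h$,
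$$\log_2(nP)=(6h+6)\log_2h\le\eta d.\tag{3}$$
The shattered inputs will be the $M$ tuples in $[h]^h$.

#### Step 1: The desired outputs

For a string $w$, let $l\triangleright w$ be $w$ with the tag $l$ attached to every letter. For a *type* $l\in[d]$, a tuple $x\in[h]^g$ and an integer $z$, we define a string $Y_l(x,z)$ of length $\ell_g$.

If $g=0$, put $q(l,x)=p_{l,1}$, and let $Y_l(x,z)$ be the single letter $(l,\ z\bmod p_{l,1})$.

If $x=(j,x')$, put $q=q(l,x)=p_{l,j}$ and
$$Y_l(x,z)=l\triangleright\prod_{i=0}^{n-1}\ \prod_{l'=1}^{d}Y_{l'}\big(x',\ (z\bmod q)+iq\big),$$
where products denote concatenation. This string has $n$ *rows*, each made of $d$ *blocks*. Row $i$ encodes its *value* $(z\bmod q)+iq$ by its residues modulo the $d$ distinct primes $q(l',x')$.

Write $\mathrm{lcs}$ for the length of a longest common subsequence.

**Lemma 4.4.** Let $x\in[h]^g$, and suppose that $l\ne\tilde l$ or $z\not\equiv\tilde z\pmod{q(l,x)}$. Then all substrings $u$ of $Y_l(x,z)$ and $v$ of $Y_{\tilde l}(x,\tilde z)$ satisfy
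$$\mathrm{lcs}(u,v)\le2g\eta\,(|u|+|v|)+\eta\ell_g .$$

*Proof.* We use induction on $g$. If $g=0$ or $l\ne\tilde l$, the strings share no letter. Otherwise put $W=|u|+|v|$ and $\ell=\ell_{g-1}$, and fix an order-preserving matching of equal letters of $u$ and $v$.

Call two blocks, or two rows, *linked* if some matched pair joins them. Along the matching, each new linked pair advances on at least one side. So there are at most $W/\ell+4$ linked pairs of blocks and at most $W/(d\ell)+4$ linked pairs of rows.

Call two blocks *twins* if they have the same type $l'$ and their row values agree modulo $q(l',x')$. A row value in the first string is incongruent modulo $q$ to every row value in the second. Their difference is therefore nonzero, and its absolute value is below $nP$. By (3) it has at most $\eta d$ distinct prime factors. So each pair of rows contains at most $\eta d$ pairs of twins, and the number of matches between twins is at most
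$$\eta d\cdot\ell\cdot\Big(\frac W{d\ell}+4\Big)=\eta W+4\eta d\ell .$$

The matches joining any one pair of blocks are consecutive in the matching. Hence the substrings they span are disjoint for different pairs, on each side. The induction hypothesis applies to every linked pair that is not a pair of twins. These pairs contribute at most
$$2(g-1)\eta W+\eta\ell\Big(\frac W\ell+4\Big).$$
The total is at most $2g\eta W+4\eta(d+1)\ell$. Finally, $4(d+1)\ell\le nd\ell=\ell_g$. ∎

In particular, for every $x\in[h]^h$,
$$\mathrm{lcs}\big(Y_1(x,0),Y_1(x,1)\big)\le(4h+1)\eta\ell_h\le\ell_h/10.\tag{4}$$

#### Step 2: A skeleton with few atoms

For a table $F:[h]^g\to\mathbb Z$ with $g\ge1$ and a type $l$, define the smaller table $F^{(l)}:[h]^{g-1}\to\mathbb Z$. Its entry $F^{(l)}(x')$ is the least nonnegative integer satisfying
$$F^{(l)}(x')\equiv F(j,x')\pmod{p_{l,j}}\qquad\text{for all }j\in[h].$$
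By the Chinese remainder theorem, this integer exists and is below $N$.

For an integer offset $c$, we define a string $Z_l(x,F,c)$. If $g=0$, the table is a single integer, and $Z_l(x,F,c)$ is the letter $(l,\ (F+c)\bmod p_{l,1})$. If $x=(j,x')$ and $q=p_{l,j}$, put
$$Z_l(x,F,c)=l\triangleright\prod_{i=0}^{n-N-1}\ \prod_{l'=1}^{d}Z_{l'}\big(x',\ F^{(l)},\ (c\bmod q)+iq\big).$$
Its length is $((n-N)d)^g$.

**Lemma 4.5.** $Z_l(x,F,c)$ is a subsequence of $Y_l(x,F(x)+c)$.

*Proof.* For $g=0$ the strings are equal. For $x=(j,x')$, put $s=(F(x)+c)\bmod q$. The definition of $F^{(l)}$ gives
$$F^{(l)}(x')+(c\bmod q)=s+i_0q$$
for an integer $i_0$ with $0\le i_0\le N$.

By induction, block $(i,l')$ of $Z_l(x,F,c)$, without its outer tag, is a subsequence of $Y_{l'}(x',s+(i_0+i)q)$. That string is block $(i_0+i,l')$ of $Y_l(x,F(x)+c)$, again without the tag. This block exists because $i_0+i\le n-1$. ∎

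For $\sigma:[h]^h\to\{0,1\}$, call $x\mapsto Z_1(x,\sigma,0)$ the *skeleton* of $\sigma$.

**Lemma 4.6.** Fix a position in the skeleton. As $\sigma$ varies, the letter at that position, viewed as a function of $x$, is one of at most $P$ functions.

*Proof.* The position is a path $(i_1,l_1),\dots,(i_h,l_h)$ through the recursion. The table passed down this path depends on $\sigma$ and the path, but not on $x$. It ends as a single integer $\rho$. The offset depends on $x$ and the path, but not on $\sigma$. It ends as a number $c(x)$.

The letter consists of tags fixed by the path, together with $(\rho+c(x))\bmod p_{l_h,1}$. So the function is determined by $\rho\bmod p_{l_h,1}$. ∎

We take these functions as atoms. There are at most $P\ell_h$ of them, and every skeleton is a concatenation of at most $\ell_h$ of them.

#### Step 3: Patching

By Lemma 4.5, the skeleton's output on $x$ is a subsequence of $Y_1(x,\sigma(x))$. The number of missing letters is
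$$\ell_h\big(1-(1-N/n)^h\big)\le\ell_h\,hN/n=\ell_h/M .$$

For each input $x$ and each letter $a$, add a *patch atom* that prints $a$ on $x$ and nothing on the other inputs. For every $x$, insert patch atoms for its missing letters, in order, into the appropriate gaps of the skeleton. Patches for different inputs do not interact.

The resulting program has at most $2\ell_h$ atoms. It outputs exactly $Y_1(x,\sigma(x))$ on every $x$.

#### Step 4: A binary alphabet

We use a random inner code, in the manner of [7, 4].

**Lemma 4.7.** There is an absolute constant $C'$ with the following property. For every finite alphabet $\Gamma$ and every integer $\mu\ge C'\ln(2|\Gamma|)$, there is a map $E:\Gamma\to\{0,1\}^\mu$, extended letter by letter, such that for all $\ell\ge1$ and $u,v\in\Gamma^\ell$,
$$\mathrm{lcs}(u,v)\le\ell/10\quad\Longrightarrow\quad\mathrm{ed}(E(u),E(v))>\mu\ell/200 .$$

*Proof.* We first find $E$ with the following property.

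> $(\ast)$ If $a\ne a'$, no substring of $E(a)$ of length at least $\mu/3$ is within $\mu/100$ edits of a substring of $E(a')$.

Put $s=\lfloor\mu/100\rfloor$. An edit script is a list of operations of five kinds: copy, delete, flip, insert 0 and insert 1. So the number of strings within $s$ edits of a given binary string of length at most $\mu$ is at most
$$\binom{\mu+s}{s}5^s\le(505e)^{\mu/100}\le2^{0.11\mu}.$$
A uniformly random $E$ therefore violates $(\ast)$ with probability at most $|\Gamma|^2(\mu+1)^42^{0.11\mu-\mu/3}$. This is below one when $C'$ is large.

Now suppose $\mathrm{ed}(E(u),E(v))\le\mu\ell/200$. An optimal alignment cuts $E(v)$ into $z_1\cdots z_\ell$ with $\sum_i\mathrm{ed}(E(u_i),z_i)\le\mu\ell/200$. At least $\ell/2$ indices satisfy $\mathrm{ed}(E(u_i),z_i)\le\mu/100$.

For each such $i$ we have $|z_i|\ge0.99\mu$, so $z_i$ overlaps some block $E(v_j)$ in at least $\mu/3$ positions. This overlap is within $\mu/100$ edits of a substring of $E(u_i)$, and $(\ast)$ gives $u_i=v_j$. The map $i\mapsto j$ is nondecreasing and at most three-to-one. Hence $\mathrm{lcs}(u,v)\ge\ell/6>\ell/10$. ∎

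*Proof of Theorem 4.3.* The alphabet $\Gamma$ of our outputs has at most $d^hP$ letters, and $\ell_h=h^{6h^2+4h}$. Put $\mu=\lfloor k/(2\ell_h)\rfloor$. Since $k\ge h^{7h^2}$, for large $k$ we have $\mu\ge C'\ln(2|\Gamma|)$ and $\mu\ell_h\ge2k/5$.

Replace each atom by the $\mu$ binary atoms that print the bits of its letter's codeword. They print nothing when the original atom prints nothing. Each program now has at most $2\mu\ell_h\le k$ atoms. The number of distinct atoms is at most $\mu P\ell_h+2M\le k^2$, so the construction fits in $\mathrm{Rec}_k$.

By (4) and Lemma 4.7, the two possible outputs on each input are at distance greater than $\mu\ell_h/200\ge k/500\ge2\tau$. Thus all $M$ inputs are $\tau$-shattered.

Finally, $7h^2\ln h\sim\ln k$ and $\ln h\sim\frac12\ln\ln k$. Hence
$$\ln M=h\ln h\sim\sqrt{\tfrac1{14}\ln k\,\ln\ln k},$$
which exceeds $\frac14\ln\Lambda$ for large $k$. ∎

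## 5 Sample Size Necessary and Sufficient for Generalization

*Proof of Theorem 2.2.* For $A\le k^{O(1)}$ and fixed $\epsilon,\delta$, bound (1) and Theorem 3.3 show that
$$O\big(\min\{k\ln k,\ \Lambda^{O(1)}(k/\tau)^2\}\big)$$
examples suffice for every consistent program. At $\tau=0$ only the first term is used. Since $\Lambda=k^{o(1)}$, this gives all three upper bounds.

Lemma 4.1 and Theorem 4.2 give the lower bounds in parts 1 and 2. For $\tau<1$ we use the bound for $\tau=1$, since a smaller tolerance only strengthens the requirement. Lemma 4.1 and Theorem 4.3 give the lower bound in part 3. ∎

**The role of variable lengths.** Suppose that every atom always prints exactly one character, and let $1\le\tau\le k$. Consider the events "$\alpha(x)$ is not the $i$-th character of $t(x)$" for $\alpha\in\mathcal A$ and $i\in[k]$, and "$|t(x)|\ne j$" for $0\le j\le k$.

With probability at least $1-\delta$, each of these events that is absent from the sample has probability at most $\rho=\frac1m\ln\frac{kA+k+1}{\delta}$. By Markov's inequality, every consistent program then has $\mathrm{error}_\tau\le\rho+k\rho/\tau$. So $O\big(\frac{k}{\tau\epsilon}\ln\frac{kA}\delta\big)$ examples suffice. Both the square and the factor $\Lambda^{\Theta(1)}$ in Theorem 2.2 are therefore caused by variable lengths.

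## 6 Related Work

SynGuar [1] is the closest work. It proves that its sample size is within a factor of two of the best stopping condition in its own framework. Our lower bounds apply outside that framework as well. Ji et al. [8] obtain guarantees for conditional programs through Occam learning, and Chan and Cotterell [9] use an Occam bound weighted by a language-model prior. These guarantees concern exact agreement. Handa and Rinard [10] use string losses to fit noisy examples, whereas our examples are exact and the loss is measured on unseen inputs.

For structured prediction, Taskar et al. [11] bound the per-label error when output positions are aligned. The fixed-length calculation in Section 5 is in that spirit. Recent work on autoregressive learning [12, 13] studies outputs generated by iterating one next-token rule, which is a different class. We know of no earlier bound for edit-distance generalization of variable-length concatenation programs that is sublinear in $k$.

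Our upper bound builds on sublinear algorithms. Andoni, Krauthgamer and Onak [4] introduced recursive sampling for edit distance when one string is known in full. Fischer, Magniez and Starikovskaya [14] studied testing the equality of two strings after deleting blanks, with query access to both. The passage from a small randomized test to a generalization bound follows the margin analysis of Schapire et al. [15]. It is also related to the link between one-way communication and VC dimension [16].

The idea of hiding information through nested small shifts comes from the query lower bound in [4]. That result limits how few characters an algorithm can read. A sample lower bound requires in addition one small family of atoms that realizes every pattern of outputs exactly, and our progressions and patches supply this. The row encoding is a Chinese remainder code [17]. Stating Lemma 4.4 for substrings follows the span method of Bukh, Guruswami and Håstad [18]. Hadamard matrices, used in Theorem 4.2, are a standard source of lower bounds for linear prediction [19].

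## 7 Conclusion

For concatenations of $k$ atoms drawn from polynomially many, at fixed small $\epsilon$ and $\delta$, counting is worst-case optimal up to logarithmic factors even when $\sqrt k$ edits are tolerated. Larger tolerances reduce the sample size for every consistent program. At a small constant fraction of edits, $\exp(\Theta(\sqrt{\ln k\ln\ln k}))$ examples are necessary and sufficient. We have not determined the constant in this exponent, or whether the factor $\ln(2/\epsilon)$ in Theorem 3.3 is needed.
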